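# Exact Cross-Tokenizer Likelihood Scoring at the Optimal Golden-Ratio Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Distillation across tokenizers needs the probability that a teacher language model (LM) assigns to a sequence of the student's tokens. When the student's Byte-Pair Encoding (BPE) vocabulary has $k$ merges beyond the teacher's, Phan, Khisti and Ullrich compute this probability exactly, with a bound of $2^k$ model evaluations. We determine the optimal cost. After cancelling terms in their recursion, $\varphi^{k+1}$ evaluations suffice, where $\varphi=(1+\sqrt5)/2$. Fewer than $\varphi^{k+2}$ give the entire next-token distribution. Conversely, every deterministic black-box algorithm needs $\varphi^{k-3}$ evaluations in the worst case, so the two bounds are within a factor of seven for all $k\ge3$. The base $\varphi$ remains optimal for randomized algorithms, for any multiplicative approximation, and for tokens of length $O(\log k)$ over three letters. The upper bound extends to arbitrary pairs of BPE vocabularies, with an extra factor equal to the teacher's maximum token length.

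## 1 Introduction

A distillation loss compares two next-token distributions, and these must be defined on the same tokens. If teacher and student use different tokenizers, the teacher's distribution has to be converted first. Phan, Khisti and Ullrich (2025), henceforth PKU, split this task for BPE into two steps. Removing merges from a vocabulary is cheap. Adding $k$ merges is done by a lossless recursion that can branch once per merge. They state its cost as $\mathcal O(\exp(k))$ model evaluations, and leave its optimization to future work.

The difficulty is that a token boundary depends on the text after it. Consider the merges $(\mathtt b,\mathtt a)$, $(\mathtt{ba},\mathtt b)$, $(\mathtt{bab},\mathtt{ba})$, in this order. The encodings of `bab` and `babbab` begin with the token `bab`, while those of `babba` and `babbaba` do not. An exact score must account for every string at which one more letter reverses the answer. We bound the number of these strings sharply.

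Our contributions are the following.

1. We show that collecting like terms in the PKU recursion leaves at most $\varphi^{k+1}$ of them (Theorem 1). Cancellation is necessary for this bound: the original recursion can make $3^{k/2}$ calls, even if no merge is redundant.
2. We obtain the whole next-token distribution at the same order of cost, and extend both bounds to arbitrary pairs of vocabularies (Corollary 1).
3. We prove a matching lower bound for all black-box algorithms (Theorem 2). In particular, no such algorithm uses polynomially many evaluations.

## 2 Background

**Notation.** Let the target vocabulary $\mathcal V_M$ extend the teacher's vocabulary $\mathcal V_{M'}$ by $k=M-M'$ merges. Following PKU, we treat $\Sigma=\mathcal V_{M'}\setminus\{\mathtt{EOS}\}$ as an alphabet and call its elements letters.

Merge $i$ is written $(l_i,r_i)\to t_i$. Its *parts* $l_i,r_i$ are letters or earlier tokens, and $t_i$ is a new token. The operator $\mathrm{merge}_i$ scans a sequence from left to right and replaces non-overlapping occurrences of the pair by $t_i$. The tokens *at level $i$* are $\Sigma\cup\{t_1,\dots,t_i\}$, and $\mathrm{enc}_i=\mathrm{merge}_i\circ\dots\circ\mathrm{merge}_1$. As in PKU's lossless algorithm, there is no pre-tokenization.

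A token sequence $\mathbf e$ spells a word $\mathrm{dec}(\mathbf e)\in\Sigma^*$. It is *valid* at level $i$ if $\mathrm{enc}_i(\mathrm{dec}(\mathbf e))=\mathbf e$. Inside a word or a polynomial, a token stands for the word it spells. We write $w^-$ for the word $w$ without its last letter. The Fibonacci numbers are $F_1=F_2=1,F_3=2,\dots$, and they satisfy $F_n\ge\varphi^{n-2}$.

**Language Models.** A teacher assigns a distribution on $\Sigma\cup\{\mathtt{EOS}\}$ to each context and generates an almost surely finite word $X$. Put
$$P_i(\mathbf e)=\Pr[\mathrm{enc}_i(X)\text{ begins with }\mathbf e].$$
Thus $P_0(w)$ is an ordinary prefix likelihood. If the teacher's vocabulary has merges of its own, we adopt PKU's assumption that it outputs only valid encodings. Then $P_k$ is their conversion probability.

## 3 Cancellation Structure in Byte-Pair Encoding

This section introduces two objects that are updated once per merge. The first records which tokens can be adjacent. The second records which teacher likelihoods enter a score.

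### 3.1 Compatible Pairs

**Definition 1 (Compatible Pairs).** All pairs of letters are compatible at level $0$. Let merge $i$ be $(l,r)\to t$. Set $\mathrm{first}(t)=l$ and $\mathrm{last}(t)=r$, and let both maps fix every other token. A pair $(u,v)$ is *compatible at level $i$* if

1. $(\mathrm{last}(u),\mathrm{first}(v))$ is compatible at level $i-1$, and
2. $(u,\mathrm{first}(v))\ne(l,r)$.

A merge list is *reduced* if each $(l_i,r_i)$ is compatible at level $i-1$.

The definition gives the following rule.

> **(C)** Among tokens that exist at level $i-1$, merge $i$ removes the compatible pair $(l_i,r_i)$ and changes nothing else.

**Lemma 1.** For a reduced list, a sequence is valid at level $i$ if and only if all its adjacent pairs are compatible at level $i$.

*Proof.* This is a form of the known bigram criterion (see Vieira et al., 2025b). Appendix A gives a proof. ∎

By Lemma 1, the first merge that violates reducedness never fires. We may delete it, along with all merges that depend on its token, without changing any encoding. Repeating this only decreases $k$, so we assume from now on that the list is reduced. Lemma 1 also shows that prefixes of valid sequences are valid. Invalid sequences therefore have probability zero.

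### 3.2 First-Token Polynomials

A *polynomial* is a finite integer combination of words, with concatenation as multiplication. We write $H[w]$ for the coefficient of $w$, and $\|H\|=\sum_w|H[w]|$. Multiplication by a word preserves this norm.

**Definition 2 (First-Token Polynomials).** Set $H_a^0=a$ for $a\in\Sigma$. If merge $i$ is $(l,r)\to t$, set
$$H_t^i=lH_r^{i-1},\qquad H_l^i=H_l^{i-1}-lH_r^{i-1},\tag{1}$$
and $H_u^i=H_u^{i-1}$ for all other tokens $u$.

The cancellations we use all come from the identity
$$H_l^i+H_t^i=H_l^{i-1}.\tag{2}$$

Let $\chi_u(w)=1$ if $\mathrm{enc}_k(w)$ begins with $u$, and $\chi_u(w)=0$ otherwise.

**Lemma 2.** If $\mathbf e\cdot u$ is valid at level $k$, then
$$P_k(\mathbf e\cdot u)=\sum_wH_u^k[w]\;P_0\big(\mathrm{dec}(\mathbf e)\,w\big).\tag{3}$$
Moreover, $H_u^k[w]=\chi_u(w)-\chi_u(w^-)$ for every nonempty $w$. Hence $\|H^k_u\|$ is the number of nonzero terms in (3).

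*Proof.* See Appendix A. Equation (3) is the recursion of PKU's Lemma 2 with like terms collected. ∎

**Example 1.** For the three merges in the introduction,
$$H^3_{\mathtt{bab}}=\mathtt{bab}-\mathtt{baba}-\mathtt{babba}+\mathtt{babbab}-\mathtt{babbaba}.$$

**Example 2.** Consider the reduced list $(a,a),(a^2,a),(a^2,a^2),(a^4,a^2),\dots$. Suppose the PKU recursion makes $c$ calls for a token $x$. After the merges $(x,x)$ and $(xx,x)$, it makes $c+2c$ calls for $xx$. For even $k$, it therefore makes $3^{k/2}$ calls on one token. Terms start to cancel at the third merge:
$$H^3_{a^2}=(1-a^2)(a^2-a^3+a^4)=a^2-a^3+a^5-a^6.$$

## 4 Optimal Cross-Tokenizer Scoring

### 4.1 Problem Setup

A scoring algorithm knows the merge list and has black-box access to the teacher. One *evaluation* is a forward pass on a word. It returns the next-symbol distributions at all prefixes of that word, including the word itself. In particular, one evaluation on $w^-$ gives $P_0(w)$. Our lower bounds allow adaptive evaluations on words of any length, and unlimited computation between them.

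### 4.2 Subset-to-Full Conversion

> **Algorithm 1 (Conversion with Cancellation).**
>
> *Once per vocabulary:* compute the polynomials $H_u^k$ by (1). After each merge, combine equal words and discard zero coefficients.
>
> *For a query $\mathbf e\cdot u$:* return $0$ if it is invalid. Otherwise return the right-hand side of (3).

For valid $\mathbf e$, the query $\mathbf e\cdot\mathtt{EOS}$ has probability $\Pr[X=\mathrm{dec}(\mathbf e)]$ and takes one evaluation.

**Theorem 1.** For every reduced list of $k$ merges and every token $u$,
$$\|H_u^k\|\le\varphi^{k+1}.$$
Consequently, Algorithm 1 scores any sequence exactly with at most $\varphi^{k+1}$ evaluations. If $P_k(\mathbf e)>0$, the entire next-token distribution after $\mathbf e$ takes fewer than $\varphi^{k+2}$ evaluations.

*Proof.* See Appendix B. ∎

**Remark 1.** A merge with $l\ne r$ combines two polynomials, at most one of which was enlarged by the preceding merge. This gives the Fibonacci recurrence. The hard case is a self-merge $(x,x)$, which can double the polynomial that has just been enlarged. We show that compatibility and identity (2) always force a compensating loss in the preceding merges.

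### 4.3 General Conversion

**Corollary 1.** Let a teacher vocabulary $\mathcal V_\alpha$ and a target vocabulary $\mathcal V_\beta$ share their base alphabet and their first $M'\ge0$ merges. Let $k$ be the number of remaining merges of $\mathcal V_\beta$. Suppose each token of $\mathcal V_\alpha$ spells at most $L$ letters of $\mathcal V_{M'}$. Then an exact score takes at most $L\varphi^{k+1}$ evaluations of the teacher. An exact next-token distribution takes at most $(L+1)\varphi^{k+2}$.

*Proof.* We use the cover-encoding formula of Phan et al. (2025) and PKU:
$$P_0(w)=\sum_{\substack{w=w'w''\\1\le|w''|\le L}}\ \sum_{\substack{t\in\mathcal V_\alpha\\ t\text{ begins with }w''}}P_{\mathcal V_\alpha}\big(\mathrm{enc}_\alpha(w')\cdot t\big).$$
Here $t$ is the teacher token that covers the last letter of $w$. The tokens before it form a valid sequence, so they equal $\mathrm{enc}_\alpha(w')$. Each of the at most $L$ splits takes one evaluation. The same evaluations serve all words with the same $w^-$, and the split $w'=w^-$ also gives $\Pr[X=w^-]$. Now apply the counts in the proof of Theorem 1. ∎

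### 4.4 Lower Bounds

Here the teacher is byte-level, so $M'=0$. Call it *positive* if all its next-symbol probabilities are positive. For $K\ge1$, an algorithm is *$K$-accurate* on a query if, for every positive teacher, its output is within a factor $K$ of the true score with probability at least $2/3$. Exact algorithms are $1$-accurate.

**Theorem 2.** Let $|\Sigma|\ge3$, and let $K\ge1$ be arbitrary, possibly depending on $k$.

1. For every $k\ge3$, there are a reduced list of $k$ merges and a one-token query with the following property. Every deterministic $K$-accurate algorithm makes at least $F_{k-1}\ge\varphi^{k-3}$ evaluations on some positive teacher. Every randomized one makes at least $F_{k-1}/3$ in expectation.
2. For every $\varepsilon\in(0,1)$ and all sufficiently large $k$, there are a reduced list of at most $k$ merges, with all tokens of length $O_\varepsilon(\log k)$, and a one-token query on which every $K$-accurate algorithm makes at least $(\varphi-\varepsilon)^k$ expected evaluations for some positive teacher.

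*Proof.* See Appendix C. ∎

Theorems 1 and 2 show that the worst-case cost of subset-to-full conversion is $\Theta(\varphi^{M-M'})$.

**Remark 2.** For byte-level teachers, the method is also optimal on each individual valid query $\mathbf e\cdot u$. It suffices to evaluate the contexts $\mathrm{dec}(\mathbf e)z$, where $z$ ranges over the prefix-maximal elements of $\{w^-:H^k_u[w]\ne0\}$.

Every deterministic exact algorithm must see each of these contexts on a positive teacher. Indeed, choose a letter $c$ with $H_u^k[zc]\ne0$, and move a little mass from $\mathtt{EOS}$ to $c$ at that context. By maximality, exactly one term of (3) changes. No evaluation reveals two of these contexts.

## 5 Related Work

**Cross-Tokenizer Scoring.** Phan et al. (2025), Vieira et al. (2025a) and Hayase et al. (2025) convert token-level models to byte-level models. The closest work to ours is PKU. The conversion problem, relative alphabets and the one-merge recursion are theirs. Our contribution is the sharp bound on what survives cancellation, together with its converse.

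Snæbjarnarson et al. (2026a) give an exact prefix decomposition for general finite-state transducers, with conditions under which it is finite. By Lemma 2, our polynomials are a signed description of the same kind of event. We know of no earlier tight bound on the cost of either description in terms of the number of merges. Snæbjarnarson et al. (2026b) give unbiased estimators for transduced models. Theorem 2 limits the worst-case relative accuracy of such estimators and of PKU's beam search, but it does not preclude small additive error. The distillation target of Wang et al. (2026) models the student's segmentation by greedy longest match, so it differs from the BPE probability studied here.

**Structure of BPE.** Berglund et al. (2024) and Vieira et al. (2025b) describe valid encodings by automata and adjacent pairs. Berglund and van der Merwe (2023) and Dalirrooyfard and Ye (2026) bound how far a tokenizer must read before a token is settled. Theorem 1 instead counts the continuations that change the token. Our lower bound uses the classical Fibonacci words and a standard indistinguishability argument. A simulation of many letters by BPE codewords, similar to the one in Appendix C, appears in Verma and Ying (2026).

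## 6 Conclusion

Exact conversion across $k$ BPE merges costs $\Theta(\varphi^k)$ model evaluations in the worst case, for one score or for a whole next-token distribution. Randomization, multiplicative error and logarithmic token length do not lower the base. A subexponential guarantee therefore needs a weaker notion of error, or assumptions on the teacher or the vocabulary. Our results are worst-case bounds, and we have not measured $\|H_u^k\|$ for deployed tokenizers.

## Appendix A. Proofs of Lemmas 1 and 2

Both proofs are by induction on the level $i$, and level $0$ is immediate. Let merge $i$ be $(l,r)\to t$. For a sequence $\mathbf e$ at level $i$, let $\mathbf d$ be the result of replacing each $t$ by $l,r$.

**Proof of Lemma 1.** The replacement undoes $\mathrm{merge}_i$. So $\mathbf e$ is valid if and only if $\mathbf d$ is valid at level $i-1$ and $\mathrm{merge}_i(\mathbf d)=\mathbf e$.

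While the scan of $\mathbf d$ is aligned with the tokens of $\mathbf e$, it rebuilds each $t$. It copies any other token, unless that token is $l$ and the next symbol is $r$. Hence $\mathrm{merge}_i(\mathbf d)=\mathbf e$ exactly when all adjacent pairs of $\mathbf e$ satisfy condition 2 of Definition 1.

The adjacent pairs of $\mathbf d$ are of two kinds. The pairs $(l,r)$ inside copies of $t$ are compatible, because the list is reduced. The others are $(\mathrm{last}(u),\mathrm{first}(v))$ for adjacent $u,v$ in $\mathbf e$. By induction, $\mathbf d$ is valid exactly when all adjacent pairs of $\mathbf e$ satisfy condition 1. ∎

**Proof of Lemma 2.** Let $\mathbf e$ be valid and nonempty, and let $Y=\mathrm{enc}_{i-1}(X)$. By the same scan, $\mathrm{merge}_i(Y)$ begins with $\mathbf e$ if and only if two conditions hold: $Y$ begins with $\mathbf d$, and, when $\mathbf e$ ends in $l$, $Y$ does not begin with $\mathbf d\cdot r$. This gives PKU's recursion
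$$P_i(\mathbf e)=P_{i-1}(\mathbf d)-\mathbf 1\{\mathbf e\text{ ends in }l\}\,P_{i-1}(\mathbf d\cdot r).$$
When the second term is present, $\mathbf d\cdot r$ is valid by Lemma 1.

Apply the induction hypothesis to each term. If the last token of $\mathbf e$ is $t$, we obtain the polynomial $lH_r^{i-1}$. If it is $l$, we obtain $H_l^{i-1}-lH_r^{i-1}$. Any other last token $u$ gives $H_u^{i-1}$. This proves (3).

Now apply (3) with empty $\mathbf e$ to the teacher that always outputs $z$. It gives $\chi_u(z)=\sum_{w\text{ a prefix of }z}H_u^k[w]$. Subtracting the same identity for $z^-$ proves the second claim. ∎

## Appendix B. Proof of Theorem 1

Put $\psi=1/\varphi$, so that $1+\psi=\varphi$ and $\psi+\psi^2=1$. The numerical comparisons below use
$$\psi\approx0.618,\quad\varphi^2\approx2.618,\quad\varphi^3=3+2\psi\approx4.236,\quad\varphi^4\approx6.854,\quad\varphi^5\approx11.090.$$

We prove the norm bound by strong induction on $k$, simultaneously for **all** reduced lists. The case $k=0$ is clear. Fix a list of length $k\ge1$, and assume the bound for every shorter list. Write
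$$\nu_m(H)=\|H\|/\varphi^{m+1},\qquad \nu_m(u)=\nu_m(H_u^m).$$

### B.1 Ages

Every letter has *age* $1$ at level $0$. At level $m\ge1$:

- $l_m$ has age $0$;
- the age of $t_m$ is one more than the age of $r_m$ at level $m-1$;
- the age of every other token increases by one.

We use two facts.

**(A1)** For $m<k$, a token $u$ of age $d$ at level $m$ has $\nu_m(u)\le\psi^d$.

This is clear at level $0$. For $l_m$ it is the induction hypothesis. Every other token inherits both its norm and its age from a token at the previous level.

**(A2)** At any level, at most one token has age $0$. At level $m\ge1$, a token of age $1$ is either $l_{m-1}$ or $t_m$, and the latter requires $r_m=l_{m-1}$. So if two distinct tokens have age $1$ at level $m\ge1$, they are $r_m$ and $t_m$.

**Lemma 3.** Let $m<k$ and $u\ne v$. If both $(u,v)$ and $(v,u)$ are compatible at level $m$, then
$$\varphi\,\nu_m(u)+\nu_m(v)\le2.$$

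*Proof.* We use induction on $m$. If $u$ has age at least $1$, the sum is at most $\varphi\psi+1=2$. This covers $m=0$. If $v$ has age at least $2$, the sum is at most $\varphi+\psi^2=2$.

Otherwise, write merge $m$ as $(l,r)\to t$. Then $u=l$ and $v$ has age $1$. By (A2) there are two possibilities.

Suppose $v=t$. Compatibility of $(l,t)$ forces $l\ne r$. Compatibility of $(t,l)$ implies that of $(r,l)$ at level $m-1$. The pair $(l,r)$ is also compatible at that level. By (1) and induction,
$$\varphi\nu_m(l)+\nu_m(t)\le\psi\big(\varphi\nu_{m-1}(l)+(\varphi+1)\nu_{m-1}(r)\big)=\nu_{m-1}(l)+\varphi\nu_{m-1}(r)\le2.$$

Suppose $v=l_{m-1}$. We have $v\ne l$, and (C) gives $v\ne r$. So $l$ and $r$ have age at least $1$ at level $m-1$, and $\nu_m(l)\le2\psi^2$. The sum is at most $3\psi<2$. ∎

### B.2 Reduction to Five Patterns

Only $l_k$ needs attention, since every other norm at level $k$ already occurs at level $k-1$. By (1), it is enough to have $\nu_{k-1}(l_k)+\nu_{k-1}(r_k)\le\varphi$. This holds if $l_k\ne r_k$, because the sum is then at most $1+\psi$. It also holds if $l_k=r_k$ has positive age at level $k-1$.

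In the remaining case, the last two merges are $(x,y)$ and then $(x,x)$. Rule (C) gives $y\ne x$.

Let $j\ge2$ be maximal such that each of the last $j$ merges has both parts in $\{x,y\}$ and creates a token outside $\{x,y\}$. Put $m=k-j$. Both $x$ and $y$ exist at level $m$. By (C), these $j$ merges use distinct pairs, which leaves the five patterns in the table below.

A *term on $u$* is a formal expression $\pm wH_u$, where $w$ is a word. For a sum $Z$ of terms, $Z^i$ denotes its value when each $H_u$ is replaced by $H_u^i$. Undoing a merge $(l,r)\to t$ by (1) turns a term on $t$ into a term on $r$. It turns a term on $l$ into one term on $l$ and one on $r$. Undoing the last $j$ merges gives $H_x^k=Z^m$, with $Z$ as follows.

| Row | Merges before $(x,y),(x,x)$, in list order | $j$ | $Z$ | Terms on $x$, $y$ | $s$ |
|---|---|---|---|---|---|
| 1 | none | 2 | $(1-x)(H_x-xH_y)$ | 2, 2 | 1 |
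| 2 | $(y,y)$ | 3 | $(1-x)(H_x-xH_y+xyH_y)$ | 2, 4 | 1 |
| 3 | $(y,x)$ | 3 | $(1-x)(H_x-xH_y+xyH_x)$ | 4, 2 | 1 |
| 4 | $(y,y),(y,x)$ | 4 | $(1-x)(H_x-xH_y+xyH_x+xyH_y)$ | 4, 4 | 3 |
| 5 | $(y,x),(y,y)$ | 4 | $(1-x)(H_x-xH_y+xyH_x+xyH_y-xyyH_x)$ | 6, 4 | 3 |

The column $s$ counts disjoint *linked pairs*, meaning pairs of terms of the form $\pm w(H_x+H_y)$. Every row contains $-x(H_x+H_y)$. Rows 4 and 5 also contain $xy(H_x+H_y)$ and $-xxy(H_x+H_y)$.

Let $W$ be the total number of terms of $Z$. In every row, $W\le\varphi^{j+1}$ and each token carries at most $\varphi^j$ terms. Our goal is to show that
$$\nu_m(Z^m)\le\varphi^j.$$

**Deleting merges.** Suppose $d\in\{1,2\}$ and both $x$ and $y$ exist at level $m-d\ge0$. Form a new list from the first $m-d$ merges followed by the last $j$ merges. By (C), the $j$ distinct pairs are all compatible at level $m-d$, and merging one of them does not affect the others. So the new list is reduced. It has length $k-d$, and its polynomial for $x$ is $Z^{m-d}$. The induction hypothesis gives
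$$\nu_{m-1}(Z^{m-d})\le\varphi^{j+1-d}.\tag{4}$$

### B.3 Bounding the Patterns

If $m\ge1$, write merge $m$ as $(l,r)\to t$, and let $q$ be the number of terms of $Z$ on $l$.

**Case 1: $m=0$ or $l\notin\{x,y\}$.** Both $x$ and $y$ have positive age at level $m$. Hence $\nu_m(Z^m)\le\psi W\le\varphi^j$.

**Case 2: $\{l,t\}=\{x,y\}$.** By (2), each linked pair equals $\pm wH_l^{m-1}$ and contributes at most $\psi$ to $\nu_m$. Each of the other $q-s$ terms on $l$ contributes at most $1$. Each of the other $W-q-s$ terms on $t$ contributes at most $\psi$. Thus
$$\nu_m(Z^m)\le q-s+\psi(W-q).$$
For $j=2,3,4$, this is at most $1+2\psi$, $3+2\psi$ and $3+4\psi$, respectively. Each value is at most $\varphi^j$.

**Case 3: $l\in\{x,y\}$ and $t\notin\{x,y\}$.** By maximality of $j$, the token $z=r$ lies outside $\{x,y\}$. Undoing merge $m$ gives
$$H_x^k=Z^{m-1}+Y^{m-1},$$
where $Y$ consists of $q\le\varphi^j$ terms on $z$. We must show that $\nu_{m-1}(H_x^k)\le\varphi^{j+1}$.

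If $z$ has positive age at level $m-1$, then (4) with $d=1$ gives the bound $\varphi^j+\psi q\le\varphi^{j+1}$.

Otherwise $m\ge2$, and merge $m-1$ has the form $(z,v)\to t'$. If $t'\notin\{x,y\}$, then $Z^{m-1}=Z^{m-2}$. Now (4) with $d=2$ gives the bound $\varphi^{j-1}+q\le\varphi^{j+1}$.

It remains to treat $t'\in\{x,y\}$.

**Case 3a: $t'\in\{x,y\}$ and $l=x$.** The term $H_x$ of $Z$ contributes $-xH_z$ to $Y$. Also, $Z$ contains $-xH_{t'}$. By (2), these two terms sum to $-xH_z^{m-2}$. The other $q-1$ terms of $Y$ contribute at most $q-1$ to $\nu_{m-1}$.

Each of the other $W-1$ terms of $Z$ becomes a single term at level $m-2$. Together with $-xH_z^{m-2}$, this makes $W$ terms at that level. One is on $z$, and another is on the token in $\{x,y\}\setminus\{t'\}$. So at least one is on a token of positive age. Therefore
$$\nu_{m-1}(H_x^k)\le q-1+\psi(W-1+\psi)=q+\psi(W-2).$$
For $j=2,3,4$, this is at most
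$$2+2\psi<\varphi^3,\qquad4+4\psi<\varphi^4,\qquad6+8\psi<\varphi^5.$$

**Case 3b: $t'\in\{x,y\}$ and $l=y$.** Both $x$ and $y$ have positive age at level $m-1$, since $z$ has age $0$ there.

*Rows 3, 4 and 5.* We have $\nu_{m-1}(H_x^k)\le q+\psi W$. In row 3 this is $2+6\psi<\varphi^4$. In rows 4 and 5 it is at most $4+10\psi<\varphi^5$.

*Row 2.* Here $m-1=k-4$. Merges $k-3$ and $k-2$ have left part $y$ and do not create $x$. So $x$ has age at least $3$ at level $k-2$. Undoing only the last two merges gives two terms on $x$ and two on $y$. Hence $\nu_{k-2}(H_x^k)\le2\psi^3+2<\varphi^2$, as required.

*Row 1.* Here $m-1=k-3\ge1$, and at this level there are two terms on each of $x,y,z$. If $x$ or $y$ has age at least $2$, then
$$\nu_{k-3}(H_x^k)\le2+2\psi+2\psi^2=4<\varphi^3.$$
Otherwise (A2) gives $\{x,y\}=\{v,t'\}$. Undoing merge $k-3$ then leaves six terms on $v$ and two on $z$, where $v\ne z$.

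By (C), both $(x,x)$ and $(x,y)$ are compatible at level $k-3$. In particular, $(x,t')$ is. For merge $k-3$ we have $\mathrm{last}(x)=v$ and $\mathrm{first}(t')=z$. So $(v,z)$ is compatible at level $k-4$. So is $(z,v)$, because the list is reduced. Lemma 3 now gives
$$\nu_{k-4}(H_x^k)\le2\big(\varphi\nu_{k-4}(v)+\nu_{k-4}(z)\big)+(6-2\varphi)\nu_{k-4}(v)\le10-2\varphi<\varphi^4.$$

This exhausts the cases and proves $\|H_u^k\|\le\varphi^{k+1}$.

### B.4 Counting Evaluations

Each term of (3) takes one evaluation, which gives the bound for a single score.

For the next-token distribution, consider all words that occur in any polynomial $H_u^k$. By (1), each is either a letter or a word of $l_iH_{r_i}^{i-1}$ for some $i$. The latter polynomial has at most $\varphi^i$ words. One evaluation on $\mathrm{dec}(\mathbf e)$ handles all letters and $\mathtt{EOS}$. The total is at most
$$1+\sum_{i=1}^k\varphi^i=1+\varphi^{k+2}-\varphi^2<\varphi^{k+2}.$$
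These evaluations give $P_k(\mathbf e\cdot u)$ for every $u$, including $\mathtt{EOS}$. Dividing by their sum gives the conditional distribution. ∎

## Appendix C. Proof of Theorem 2

### C.1 From Words to Evaluations

**Lemma 4.** Let $D$ be a set of $N\ge1$ words with nonzero coefficients in $H_u^k$. Suppose that for distinct $w_1,w_2\in D$, neither of $w_1^-,w_2^-$ is a prefix of the other. Then there is a positive teacher on which every $K$-accurate algorithm for $P_k([u])$ makes at least $N/3$ expected evaluations. A deterministic one makes at least $N$.

*Proof.* By Lemma 2, for each $w\in D$ exactly one of $w^-,w$ has $\chi_u=0$. Call it $w^{(0)}$, and call the other $w^{(1)}$. Let the teacher $Q$ be uniform on the $N$ words $w^{(0)}$. At contexts it never reaches, let it output $\mathtt{EOS}$.

By the prefix condition, $w^{(0)}$ is the only one of these words that begins with $w^-$. So at context $w^-$, the next symbol under $Q$ is deterministic: it is either $\mathtt{EOS}$ or the last letter of $w$. At context $w$ it is $\mathtt{EOS}$. Switching the symbol at $w^-$ gives a teacher $Q_w$ that outputs $w^{(1)}$ in place of $w^{(0)}$. The score of $[u]$ is $0$ under $Q$ and $1/N$ under $Q_w$.

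Now mix every next-symbol distribution of these teachers with the uniform distribution, giving the latter weight $\eta>0$. The resulting teachers are positive and terminate almost surely. Their scores tend to $0$ and $1/N$, respectively, as $\eta\to0$. Fix $\eta$ so that, for every $w$, the ratio of the two scores exceeds $K^2$. No output is then within a factor $K$ of both.

The smoothed $Q$ and $Q_w$ still differ only at context $w^-$. Runs on these two teachers with the same random bits agree until that context is revealed. So a $K$-accurate algorithm running on the smoothed $Q$ must reveal each $w^-$ with probability at least $1/3$. A deterministic one must reveal them all. Each evaluation reveals at most one of these contexts. ∎

### C.2 Fibonacci Blocks

Suppose $a\ne b$ are tokens and all four pairs over $\{a,b\}$ are compatible. Put $f_0=a$ and $f_1=b$. A *block of length $h\ge1$* consists of the merges
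$$(f_i,f_{i-1})\to f_{i+1},\qquad i=1,\dots,h.$$
If all four pairs over $\{l,r\}$ are compatible and $l\ne r$, then by Definition 1 all four pairs over $\{l,t\}$ are compatible after the merge $(l,r)\to t$. So appending a block keeps the list reduced.

Let $H_a,H_b$ be the polynomials before the block, and let $G_i$ be the polynomial of $f_i$ after it, for $i\le h$. By (1),
$$G_0=H_a,\qquad G_1=H_b-bH_a,\qquad G_i=f_{i-1}G_{i-2}-f_iG_{i-1}.$$
Thus $G_i=A_iH_a+B_iH_b$ for polynomials $A_i,B_i$ in the symbols $a,b$. Here $A_0=1$, $A_1=-b$, and $A_i$ obeys the same recurrence as $G_i$.

Measured in these symbols, $f_i$ has length $F_{i+1}$. We claim that all words of $A_ia$ have length in $[F_{i+1},F_{i+3})$. This holds for $i=0,1$. Inductively, the words of $f_{i-1}A_{i-2}a$ have length in $[F_{i+1},F_{i+2})$, and those of $f_iA_{i-1}a$ have length in $[F_{i+2},F_{i+3})$. This proves the claim. The two ranges are disjoint, so nothing cancels, and $A_h$ has exactly $F_{h+1}$ words.

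### C.3 Chaining Blocks

Take distinct letters $c,a_1,b_1,\dots,a_n,b_n$. Begin with the merge $(c,c)\to g_0$, so that $H_{g_0}=cc$. For $s=1,\dots,n$:

1. append the merge $(a_s,g_{s-1})$;
2. append a block of length $h$ on $a_s,b_s$, and let $g_s$ be its token $f_h$.

A letter that has never been a left part is compatible with every token on its right. So the merge in step 1 is compatible. By (C), it preserves the four pairs over $\{a_s,b_s\}$. The list is therefore reduced, and it has $1+n(h+1)$ merges.

After step 1 we have $H_{a_s}=a_s-a_sH_{g_{s-1}}$ and $H_{b_s}=b_s$. Writing $E_s=A_h(a_s,b_s)\,a_s$, we obtain
$$H_{g_s}=(\text{a polynomial in }a_s,b_s)-E_sH_{g_{s-1}}.$$
So the part of $H_{g_n}$ that involves $c$ is $(-1)^nE_n\cdots E_1cc$. Let $D$ be its set of words. The factors use disjoint letters, so
$$|D|=F_{h+1}^{\,n}.$$
The words $w^-$ for $w\in D$ are distinct, and each has its only $c$ at the end. None is a prefix of another, and Lemma 4 applies.

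Taking $n=1$ and $h=k-2$ uses three letters and $k$ merges, and gives $|D|=F_{k-1}$. This proves part 1.

### C.4 Short Tokens over Three Letters

Name three letters $\#,0,1$, and put $p=\lceil\log_2(2n+1)\rceil$. Begin the list with the merges $(\#\sigma,\beta)$, for all binary words $\sigma$ of length less than $p$ and all bits $\beta$, with shorter $\sigma$ first. There are $2^{p+1}-2\le8n-2$ of them. Call the tokens $\#\sigma$ with $|\sigma|=p$ *codewords*.

Just before its own merge, the word $\#\sigma\beta$ encodes as $[\#\sigma,\beta]$. So this initial list is reduced, by Lemma 1. The concatenation of two codewords encodes as those two tokens, so all pairs of codewords are compatible. Neither bits nor codewords have been left parts, so (1) gives $H_u=u$ for every codeword $u$.

Append the construction of C.3, using $2n+1$ codewords in place of its letters. The updates in Definitions 1 and 2 proceed exactly as before, with each letter replaced by its codeword. The codewords are distinct and have equal length. This replacement therefore keeps distinct words distinct and preserves the prefix condition of Lemma 4.

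The whole list has at most $n(h+9)$ merges. With $n=\lfloor k/(h+9)\rfloor$, Lemma 4 gives the lower bound
$$\tfrac13F_{h+1}^{\,n}\ \ge\ \tfrac13\,\varphi^{(h-1)\lfloor k/(h+9)\rfloor}.$$
Fix $h$ so large that $\varphi^{(h-1)/(h+9)}>\varphi-\varepsilon$. The bound then exceeds $(\varphi-\varepsilon)^k$ for all sufficiently large $k$. Every token has length at most $(F_{h+2}+1)(p+1)=O_\varepsilon(\log k)$. This proves part 2. ∎
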